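# PAC Learning of Halfspaces with Malicious Noise under Hidden Polynomial Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning halfspaces in $\mathbb{R}^d$ from adversarially corrupted samples when the instances come from a generative model that is hidden from the learner. An instance is $x=P(z)$, where $P$ is an unknown polynomial map of degree $t$ and $z$ is an unobserved vector of random bits and Gaussians. The vector $z$ may have any length and may be conditioned on an unknown event of probability $\sigma$. Such distributions need not be isotropic, log-concave or anti-concentrated. We give one algorithm for all of them. It returns a halfspace of error $\epsilon$ at noise rate $\epsilon/\log^{O(t)}\frac{1}{\sigma\epsilon}$ for every fixed $t$, which is optimal up to the logarithmic factor. It runs in polynomial time and uses $\tilde O(d^2/\epsilon)$ samples, and the exponent of $d$ in its running time does not depend on $t$. The main ingredient is a dimension-free structure theorem: every event of probability $\alpha$ has a large subset on which all low-degree polynomials are certifiably hypercontractive, with a constant polylogarithmic in $1/\alpha$.

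## 1 INTRODUCTION

This paper is about the distributional assumptions under which halfspaces can be learned efficiently from corrupted data. Let $D$ be a distribution on $\mathbb{R}^d$ and let $x\mapsto\operatorname{sign}(w^*\cdot x)$ be the target, with $\operatorname{sign}(0)=1$. We append a coordinate equal to $1$ to every instance, so arbitrary thresholds are allowed. A *clean* sample is a pair $(x,\operatorname{sign}(w^*\cdot x))$ with $x\sim D$. The learner seeks a classifier whose error on a clean sample is at most $\epsilon$.

**Definition 1** (Noise models). Under *malicious noise* of rate $\eta$ (Valiant, 1985), each requested sample is clean with probability $1-\eta$ and is otherwise chosen by an adversary. Under *nasty noise* of rate $\eta$ (Bshouty et al., 2002), the adversary sees $n$ independent clean samples and replaces at most $\eta n$ of them.

No learner tolerates a rate above $O(\epsilon)$. For an arbitrary $D$, efficient learners are known to tolerate only about $\epsilon/d$ (Kearns and Li, 1988), and there is evidence that a dependence on $d$ is unavoidable (Daniely, 2016). For homogeneous halfspaces and isotropic log-concave $D$, Klivans et al. (2009) made this dependence logarithmic and Awasthi et al. (2017) reached the rate $\Omega(\epsilon)$. Shen (2023) attained that rate in nearly linear time. Recently Diakonikolas et al. (2026a) obtained $\epsilon/\log^5\frac1\epsilon$ for the uniform distribution on the hypercube.

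These assumptions essentially exclude nonlinear relations among the features. They fail if one feature is the product of two others, or if the data lie on a curved surface. Diakonikolas et al. (2018, 2024) treated one nonlinear case, in which the features are the low-degree monomials of a standard Gaussian vector. There the learner sees the Gaussian vector and knows the feature map, and the algorithms use both. When data are driven by latent factors, neither is available. This leads to the following question:

> *Can near-optimal noise tolerance be achieved efficiently when the instances are an unknown nonlinear function of unobserved random variables?*

### 1.1 Warmup: Learning via Averaged Mistakes

Without noise, a sample $(x,y)$ misclassified by $w$ gives a vector $yx$ that separates $w$ from the target. The ellipsoid method needs nothing more (Maass and Turán, 1994). With noise a single sample cannot be trusted, but a weighted average can be, provided that no small group of samples dominates any direction.

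**Proposition 2** (Averaged mistakes). *Let $p_i\ge0$ be weights on samples $(x_i,y_i)$ such that*

$$\sum_i p_i(v\cdot x_i)^4\le K\Big(\sum_i p_i(v\cdot x_i)^2\Big)^2\quad\text{for all }v\in\mathbb{R}^d. \tag{1}$$

*Let $B$ be a set of indices of total weight less than $\frac1{4K}$ whose complement has positive weight. If $y_i\,u\cdot x_i>0$ for all $i\notin B$, then $u\cdot\sum_ip_iy_ix_i>0$.*

If the mistakes always satisfied (1) with a small $K$, we could tolerate a noise rate of order $\epsilon/K$. For nonlinear features they need not. Let $z\sim N(0,I_2)$, let $x$ list the monomials of $z$ of degree at most four, and suppose the error region is

$$z_1^2\big((z_1-1)^2+z_2^2\big)\le\epsilon^2 .$$

This is a halfspace in $x$. It consists of a strip of mass $\Theta(\epsilon)$ around $z_1=0$ and a spot of mass $\Theta(\epsilon^2)$ around $(1,0)$. The spot carries almost all of the second moment of $z_1$ on the region, so $K=\Omega(1/\epsilon)$.

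Here, deleting the spot repairs the problem. In high dimension, each direction might have its own spots, and deleting some might expose others. We prove that one can always stop after deleting a quarter of the mass, and that suitable weights can be found without knowing $z$.

### 1.2 Main Results

A *latent distribution* $\mu$ is the law of a vector $z\in\mathbb{R}^N$ with independent coordinates, each either uniform on $\{-1,1\}$ or standard Gaussian.

**Definition 3** (Polynomial source). Let $t\ge1$ and $\sigma\in(0,1]$. A distribution $D$ on $\mathbb{R}^d$ is a *$(t,\sigma)$-source* if there are a latent distribution $\mu$ and a polynomial map $P:\mathbb{R}^N\to\mathbb{R}^d$ of degree at most $t$ such that $D(R)\le\mu(P^{-1}(R))/\sigma$ for every Borel set $R$.

There is no restriction on $N$ or on the coefficients of $P$. The learner is told only $t$ and $\sigma$. Put

$$k:=\Big\lceil100+t+\log\frac1{\sigma\epsilon}\Big\rceil .$$

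As in noiseless linear programming, the running time depends on the precision of the input. Let $\gamma$ be the largest number such that some unit vector $u$ has $y\,u\cdot x\ge\gamma\|x\|$ on all uncorrupted samples. The appended coordinate ensures $\gamma>0$. For rational instances, $\log\frac1\gamma$ is polynomial in $d$ and the bit length. Neither the noise tolerance nor the sample size depends on $\gamma$.

**Theorem 4** (Main result). *There is an algorithm with the following guarantee for all $\epsilon,\delta\in(0,1)$, every $(t,\sigma)$-source $D$ and every target halfspace. It takes*

$$n=\frac{k^{O(t)}}{\epsilon}\Big(d^2\log(2d)+\log\frac1\delta\Big)$$

*samples with malicious or nasty noise of rate $\eta\le\epsilon/k^{O(t)}$. With probability $1-\delta$, it returns a halfspace of error at most $\epsilon$ in time $\operatorname{poly}(n,\log\frac1\gamma)$. All hidden constants are absolute.*

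If the output may be a majority vote, the dependence on $1/\epsilon$ can be confined to a nearly linear scan of the data.

**Theorem 5.** *Under malicious noise, with bounds on $n$ and $\eta$ of the same form, a majority of $O(\log\frac2\epsilon)$ halfspaces with error at most $\epsilon$ can be found with probability $1-\delta$ in time*

$$O\Big(nd\log\frac2\epsilon\Big)+\operatorname{poly}\Big(d,k^t,\log\frac1\delta,\log\frac1\gamma\Big).$$

**Table 1:** Efficient learners for halfspaces with corrupted instances and labels. The degree $t$ and the number $c>0$ are constants.

| Work | Instances | Distribution known? | Noise tolerance |
|---|---|---|---|
| Kearns and Li (1988) | arbitrary | no | $\tilde\Omega(\epsilon/d)$ |
| Awasthi et al. (2017); Shen (2023) | isotropic log-concave, homogeneous target | no | $\Omega(\epsilon)$ |
| Diakonikolas et al. (2018) | degree-$t$ monomials of a Gaussian | low moments | $\tilde\Omega(\epsilon^{t+1})$ |
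| Diakonikolas et al. (2024) | degree-$t$ monomials of a Gaussian | yes | $\Omega(\epsilon^{1+c})$ |
| Diakonikolas et al. (2026a) | uniform on the hypercube | yes | $\Omega(\epsilon/\log^5\frac1\epsilon)$ |
| **This work (Theorem 4)** | any $(t,\sigma)$-source | no | $\epsilon/\log^{O(t)}\frac1{\sigma\epsilon}$ |

**Remark 6** (Examples). Every Gaussian is a $(1,1)$-source. A distribution whose coordinates each depend on $t$ hidden random bits is a $(t,1)$-source. Truncation and selection bias change only $\sigma$.

The map $P$ may also read $b$ further bits chosen as an *arbitrary* function of $z$, at the cost of a factor $2^{-b}$ in $\sigma$. Thus a mixture of $b$ arbitrary Gaussians is a $(2,2^{-b})$-source. The output of a ReLU network with Gaussian input, $h$ hidden layers and $b$ hidden units is an $(h+1,2^{-b})$-source. Every distribution on $\{-1,1\}^d$ is a $(1,2^{-d})$-source, so the theorem interpolates between a dimension-free tolerance and the distribution-free tolerance $\epsilon/\operatorname{poly}(d,\log\frac1\epsilon)$.

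**Remark 7** (Polynomial threshold functions). A degree-$j$ polynomial threshold function over a $(t,\sigma)$-source is a halfspace over a $(jt,\sigma)$-source, so the theorem covers these as well. The simplest case is a visible latent vector. It gives proper learning with error $\eta\log^{O(j)}\frac1\eta$ on the hypercube and under the standard Gaussian, where Carbery and Wright (2001) bound $\gamma$. Diakonikolas et al. (2024) asked for such a bound in the Gaussian case.

**Remark 8** (Dependence on $t$). For statistical query algorithms facing adversarial labels, an exponential loss in $t$ is necessary. This follows from a standard reduction from parities (cf. Kalai et al., 2005).

Let $x$ list the $d\le(eK)^t$ monomials of degree at most $t$ in $Kt$ random bits. Interpolate the parity on a set $I$ at the at most $t+1$ values of $\sum_{i\in I}z_i$ in $[-t,t]$. This shows that the parity differs from a halfspace in $x$ with probability at most $2e^{-t/(2K)}$. Weakly learning parities has statistical query complexity $2^{\Omega(Kt)}\ge d^{\Omega(K/\log K)}$ (Blum et al., 1994).

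### 1.3 Related Works

The closest works are those in Table 1. Diakonikolas et al. (2024) observed that conditioning on a polynomial inequality destroys anti-concentration. They restore it by decomposing the polynomials explicitly in the Gaussian coordinates. Diakonikolas et al. (2026a), improving on Chandrasekaran et al. (2026), use leverage scores in the few directions in which the mistakes have small variance. For nonlinear features there can be many such directions: if $z_1$ is small, so is every $z_1z_i$. For noise in the labels only, see Diakonikolas et al. (2026b) on log-concave marginals and Diakonikolas et al. (2026c) on marginals that are smooth with respect to the Gaussian.

Learning a polynomial image of a Gaussian is possible in certain smoothed settings (Chen et al., 2023). In general, generators of constant degree are believed to be capable of producing pseudorandom output (Goldreich, 2000). Our algorithm does not try to recover the generator.

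Several of our tools are borrowed:

- Repeatedly deleting points of large leverage is due to Blum et al. (1996) and Dunagan and Vempala (2004), whose bounds depend on the dimension.
- Lemma 16 is an online leverage bound (Cohen et al., 2016), for integer vectors as in Woodruff and Yasuda (2022).
- Random low-dimensional restrictions like ours appear in Ghazi et al. (2018) and Amireddy et al. (2024).
- REWEIGHT combines filtering (Diakonikolas et al., 2016) with sum-of-squares bounds on moments (Barak et al., 2012; Hopkins and Li, 2018; Kothari et al., 2018).
- Theorem 5 uses boosting by majority (Freund, 1995) to limit the weight of corrupted samples, in the spirit of Servedio (2003).

The new step is to measure leverage inside a random restriction of the latent space and to turn the result into a certificate in the observed space.

### 1.4 Roadmap

Section 2 gives the algorithms. Section 3 states the structure theorem and deduces Theorem 4. Section 4 lists open questions. The remaining proofs are in Appendix A, the cited facts in Appendix B, and the parameter values in Appendix C.

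### 1.5 Notations

Logarithms are natural, and $C$ denotes a sufficiently large absolute constant. For a function $f$ on the latent space, $\|f\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. We write $f^{\le j}$ for its projection onto polynomials of degree at most $j$, and $f^{=j}=f^{\le j}-f^{\le j-1}$. For matrices, $\preceq$ is the semidefinite order. For polynomials in $v$, $F\preceq G$ means that $G-F$ is a sum of squares. Time is counted in arithmetic operations.

## 2 MAIN ALGORITHMS

The algorithms use only the observed samples. The latent space appears only in the analysis.

### 2.1 Localizing on the Mistakes

Awasthi et al. (2017) and Shen (2023) remove outliers inside a band around the current hyperplane. We remove them inside the set of current mistakes,

$$M(w):=\{i\in[n]:\operatorname{sign}(w\cdot x_i)\ne y_i\}.$$

Its clean members lie in the error region of $w$. Conditioning a polynomial source on this region gives another polynomial source, so we need no geometric information about the region.

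**Algorithm 1** Main Algorithm

*Input:* samples $(x_i,y_i)_{i\in[n]}$, error rate $\epsilon$, threshold $\lambda$.

1. Let $\mathcal E$ be the ball of radius $2$ centered at the origin.
2. Let $w$ be the center of $\mathcal E$. If $|M(w)|\le\epsilon n/4$, return $w$.
3. Set $p\leftarrow\text{REWEIGHT}(M(w),\lambda)$ and $a\leftarrow\sum_{i\in M(w)}p_iy_ix_i$.
4. Replace $\mathcal E$ by the smallest ellipsoid containing $\{u\in\mathcal E:a\cdot(u-w)\ge0\}$, and go to Step 2.

### 2.2 REWEIGHT: Certified Soft Outlier Removal

We enforce (1) through a semidefinite relaxation. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb{R}^d$ of degree at most $8$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le4$. For $\Sigma\succeq0$, it is *$\Sigma$-bounded* if $\tilde{\mathbb E}[(1-v^\top\Sigma v)h^2]\ge0$ whenever $\deg h\le3$.

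**Definition 9** (Certified distribution). Let $K\ge1$. A distribution $\nu$ with $\Sigma=\mathbb E_\nu xx^\top$ is *$K$-certified* if $\tilde{\mathbb E}\,\mathbb E_\nu(v\cdot x)^4\le K$ for every $\Sigma$-bounded pseudo-expectation. A set of samples is $K$-certified if the uniform distribution on its instances is.

The definition is invariant under linear changes of coordinates. Evaluation at a point is a pseudo-expectation, so a $K$-certified distribution satisfies $\mathbb E_\nu(v\cdot x)^4\le K(v^\top\Sigma v)^2$ for all $v$. The substitution $v\mapsto v/\sqrt c$ also gives

$$\tilde{\mathbb E}\,\mathbb E_\nu(v\cdot x)^4\le c^2K\quad\text{if }\tilde{\mathbb E}\text{ is }\Sigma'\text{-bounded and }\Sigma'\succeq\Sigma/c. \tag{2}$$

**Algorithm 2** REWEIGHT$(M,\lambda)$

1. Set $p_i\leftarrow1/|M|$ for $i\in M$.
2. Let $\Sigma(p)=\sum_ip_ix_ix_i^\top$. Find a $\Sigma(p)$-bounded pseudo-expectation that maximizes $\sum_ip_i\beta_i$ up to a factor $2$, where $\beta_i=\tilde{\mathbb E}(v\cdot x_i)^4$.
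3. If $\sum_ip_i\beta_i\le\lambda$, return $p$.
4. Let $\beta_{\max}=\max\{\beta_i:p_i>0\}$. Set $p_i\leftarrow p_i(1-\beta_i/\beta_{\max})$ for all $i$, and go to Step 2.

No reference covariance is available, so the procedure normalizes by its own current weights. This is safe when $\lambda$ is large enough that very little weight is taken from a certified subset.

**Theorem 10** (REWEIGHT). *Suppose that $M$ contains a $K$-certified set $G$ with $|G|\ge|M|/8$, and that $\lambda\ge2^{13}K^2$. Then Algorithm 2 runs in time $\operatorname{poly}(|M|,d)$. Its output satisfies $0\le p_i\le1/|M|$, $\sum_{i\in G}p_i\ge1/16$, and (1) with constant $2\lambda$.*

### 2.3 BOOST: A Nearly Linear Scan

The dependence on $\sigma$ in Theorem 4 is logarithmic. We can therefore run Algorithm 1 at constant accuracy on a few small samples obtained by rejection sampling.

Let $L$ be the smallest odd integer with $L\ge8\log\frac2\epsilon$, and put

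$$\phi_j(c)=\Pr\big[c+\operatorname{Bin}(L-j,3/4)\le L/2\big].$$

Let $c_j(x,y)$ be the number of the hypotheses $h_1,\dots,h_j$ that label $x$ by $y$.

**Algorithm 3** BOOST

1. For $j=1,\dots,L$:
   - Request $n_1$ samples. Accept each with probability $\omega_j=\phi_j(c_{j-1})-\phi_j(c_{j-1}+1)$.
   - Let $h_j$ be the output of Algorithm 1, with error rate $1/4$, on the first $n_0$ accepted samples. If fewer than $n_0$ were accepted, let $h_j\equiv1$.
2. Return the majority vote of $h_1,\dots,h_L$.

## 3 PERFORMANCE GUARANTEES

It remains to show that the set $G$ required by Theorem 10 always exists. The following is the central result. It does not depend on $N$, on $d$, or on the shape of the event.

**Theorem 11** (Structure theorem). *Let $\mu$ be a latent distribution and let $A$ be an event with $\mu(A)=\alpha>0$. Let $k\ge\max\{100,t,\log\frac1\alpha\}$ be an integer. There is an event $A'\subseteq A$ with $\mu(A')\ge3\alpha/4$ such that, for every polynomial map $P$ of degree at most $t$, the law of $P(z)$ given $z\in A'$ is $k^{110t}$-certified.*

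The proof places a random cube of dimension $m=k^7$ in the latent space. Define a random linear map $\pi:\{-1,1\}^m\to\mathbb{R}^N$, independently in each coordinate, by

$$\pi(s)_i=\begin{cases}\xi_i\,s_{h(i)}&\text{if coordinate }i\text{ is a bit},\\ g_i\cdot s/\sqrt m&\text{if coordinate }i\text{ is Gaussian}.\end{cases}$$

Here $\xi_i$ is a uniform sign, $h(i)$ is uniform in $[m]$, and $g_i\sim N(0,I_m)$.

For fixed $s$ and $s'$, the points $\pi(s)$ and $\pi(s')$ both have law $\mu$ and are $\rho$-correlated with $\rho=s\cdot s'/m$. Taking $s,s'$ independent and uniform, we obtain

$$(\mathsf Tf)(z):=\mathbb E\big[f(\pi(s'))\mid\pi(s)=z\big]=\mathbb E_\rho\sum_{j\ge0}\rho^jf^{=j}(z). \tag{3}$$

On the cube, polynomials of degree $t$ form a space of dimension at most $2m^t$. Deleting points of large leverage in this space therefore costs little mass. In the next two lemmas we keep the hypotheses of Theorem 11 and set $\theta=k^{22t}/\alpha$ and $J=22t$.

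**Lemma 12** (Trimming). *There is $A'\subseteq A$ with $\mu(A')\ge3\alpha/4$ such that, for almost every $z\in A'$ and all polynomials $q$ of degree at most $t$,*

$$q(z)^2\le\theta\,\mathsf T(\mathbf 1_{A'}q^2)(z).$$

Two random points of the cube are nearly independent, so $\mathsf T$ suppresses high degrees.

**Lemma 13** (Mixing). *Every $f\in L^2(\mu)$ supported on $A'$ satisfies*

$$\theta\langle f,\mathsf Tf\rangle\le\theta\|f^{\le J}\|^2+\tfrac12\|f\|^2 .$$

Together, the lemmas bound $\mathbf 1_{A'}q^2$ by its own low-degree part. That part is a polynomial on the whole latent space, where hypercontractivity is available. Appendix A.5 carries out this argument for pseudo-expectations.

The last two lemmas pass from the distribution to the corrupted sample.

**Lemma 14** (Sampling). *Let $x_1,\dots,x_\ell$ be independent draws from a $\Lambda$-certified distribution on $\mathbb{R}^d$, where $\ell\ge C\Lambda^2(d^2\log(2d)+\log\frac1{\delta'})$. With probability $1-\delta'$, for every $Z\subseteq[\ell]$ with $|Z|\le\ell/(128\Lambda)$, there is a $72\Lambda$-certified set $G\subseteq[\ell]\setminus Z$ with $|G|\ge0.9\ell$.*

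**Lemma 15** (All mistake sets). *Let $D$ be a $(t,\sigma)$-source, and take $\Lambda$, $n$ and $\eta_0$ from Appendix C. With probability $1-\delta/2$ over the clean sample, the following hold for every replacement of at most $\eta_0n$ samples and every $w$.*

1. *If $|M(w)|\le\epsilon n/4$, then $w$ has error at most $\epsilon$.*
2. *Otherwise, $M(w)$ contains a $72\Lambda$-certified set of at least $|M(w)|/8$ uncorrupted samples.*

*Proof of Theorem 4.* Take the parameters of Appendix C and suppose $\eta\le\eta_0/2$. Under malicious noise, imagine that a clean sample is drawn for every request and is then replaced with probability $\eta$. By a Chernoff bound, at most $\eta_0n$ samples are replaced, except with probability $\delta/2$. So in both models we may assume the conclusions of Lemma 15. By its first part, any vector returned by Algorithm 1 has error at most $\epsilon$.

Consider an iteration that does not return. By the second part, Theorem 10 applies with $K=72\Lambda$. The weights $p$ therefore satisfy (1) with constant $2\lambda$, and the uncorrupted samples have positive weight. The corrupted samples have weight at most

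$$\frac{\eta_0n}{|M(w)|}\le\frac{4\eta_0}\epsilon=\frac1{16\lambda}.$$

Let $\bar u$ be the unit vector in the definition of $\gamma$. Every $u$ with $\|u-\bar u\|\le\gamma/2$ has $y_i\,u\cdot x_i>0$ on all uncorrupted samples. Proposition 2 then gives $a\cdot u>0$. On the other hand, $a\cdot w\le0$, because $a$ is a nonnegative combination of mistakes of $w$.

Hence $\mathcal E$ always contains a ball of radius $\gamma/2$. Each iteration multiplies its volume by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988). The algorithm thus returns after $O(d^2\log\frac4\gamma)$ iterations, each taking time $\operatorname{poly}(n)$. ∎

## 4 CONCLUSION AND OPEN QUESTIONS

We have shown that halfspaces can be learned with near-optimal noise tolerance under every polynomial source of constant degree, without access to the generator or its input. The reason is that every event of probability $\alpha$ in the latent space behaves, as far as outlier removal is concerned, as if it had dimension $\operatorname{polylog}(1/\alpha)$.

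Three questions remain. First, our class is incomparable with the log-concave distributions, and we do not know whether Theorem 11 holds for an arbitrary log-concave latent vector. Second, Theorem 5 runs in nearly linear time only when $1/\epsilon$ is large compared with $d$. The true cost in $d$ of hiding the generator is open, both in time and in samples. Third, we have not optimized the exponent of the logarithm, and we do not know whether that factor is needed when $t$ and $\sigma$ are constants.

## A OMITTED PROOFS

### A.1 Proof of Proposition 2

Put $u_i=u\cdot x_i$ and $V=\sum_ip_iu_i^2>0$. Hölder's inequality gives $V^3\le(\sum_ip_i|u_i|)^2\sum_ip_iu_i^4$. With (1), this yields $\sum_ip_i|u_i|\ge\sqrt{V/K}$. By Cauchy–Schwarz,

$$\sum_ip_iy_iu_i\ge\sum_ip_i|u_i|-2\sum_{i\in B}p_i|u_i|\ge\sqrt{V/K}-2\Big(V\sum_{i\in B}p_i\Big)^{1/2}>0.$$

∎

### A.2 Proof of Theorem 10

We show by induction that the weight removed from $G$ is at most $\frac1{32K}$ times the total weight removed. In particular, it is at most $\frac1{32K}$.

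Assume this holds for the current $p$. Put $e_i=1-|M|p_i\in[0,1]$, let $\mathbb E_G$ be the average over $G$, and let $\Sigma_G=\mathbb E_Gx_ix_i^\top$. Since $|G|\ge|M|/8$, we have $\mathbb E_Ge_i\le\frac1{4K}$. Thus, for every $v$,

$$\mathbb E_G\big[e_i(v\cdot x_i)^2\big]\le\big(\mathbb E_Ge_i^2\cdot\mathbb E_G(v\cdot x_i)^4\big)^{1/2}\le\tfrac12v^\top\Sigma_Gv .$$

It follows that $\Sigma(p)\succeq\frac{|G|}{2|M|}\Sigma_G\succeq\Sigma_G/16$. The scores $\beta_i$ are nonnegative, so (2) gives

$$\sum_{i\in G}p_i\beta_i\le\mathbb E_G\beta_i\le256K\le\frac\lambda{32K}.$$

Step 4 is reached only if $\sum_ip_i\beta_i>\lambda$, and it removes weight in proportion to $p_i\beta_i$. The induction follows, and $G$ keeps weight at least $\frac18-\frac1{32}\ge\frac1{16}$.

Each execution of Step 4 sets a positive weight to zero, so there are at most $|M|$ of them. At termination the optimum in Step 2 is at most $2\lambda$. Evaluating at points $v$ with $v^\top\Sigma(p)v\le1$ gives (1).

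To implement Step 2, restrict $v$ to the range of $\Sigma(p)$ and choose coordinates in which $\Sigma(p)=I$. This gives a semidefinite program of size $d^{O(1)}$. Its feasible set is bounded and has the moments of the uniform distribution on the unit ball in its interior. After dividing the objective by $\max_ip_i\|x_i\|^4$, the optimum lies in $[1,|M|]$. Additive accuracy $1/2$ therefore suffices, and this takes polynomial time (Grötschel et al., 1988). ∎

### A.3 Proof of Lemma 12

For $s\in S\subseteq\{-1,1\}^m$, define the leverage

$$\operatorname{lev}(s,S)=\sup\Big\{p(s)^2:\ \deg p\le t,\ \sum_{s'\in S}p(s')^2\le1\Big\}.$$

It lies in $[2^{-m},1]$ and does not decrease when $S$ shrinks. Let $r\le\min\{2m^t,2^m\}$ be the number of multilinear monomials of degree at most $t$ in $m$ variables.

**Lemma 16.** *For every chain $\{-1,1\}^m\supseteq S_0\supseteq S_1\supseteq\cdots$,*

$$\sum_{j\ge0}\ \sum_{s\in S_j\setminus S_{j+1}}\operatorname{lev}(s,S_j)\le3mr^2 .$$

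*Proof.* List $S_0$ as $s_1,s_2,\dots$ so that each $S_j$ is an initial segment. Let $a_i\in\{-1,1\}^r$ be the vector of monomials at $s_i$, and let $H_i=\sum_{i'\le i}a_{i'}a_{i'}^\top$. By monotonicity, the sum in the lemma is at most $\sum_i\ell_i$, where

$$\ell_i=\operatorname{lev}(s_i,\{s_1,\dots,s_i\})=a_i^\top H_i^+a_i .$$

Let $\Delta_i$ be the product of the nonzero eigenvalues of $H_i$. Up to sign, it is a coefficient of the characteristic polynomial of an integer matrix. Hence $1\le\Delta_i\le(2^mr)^r\le4^{mr}$.

The rank of $H_i$ increases at no more than $r$ indices, which contribute at most $r$ in total. At any other index, the matrix determinant lemma on the range of $H_i$ gives $\Delta_{i-1}=(1-\ell_i)\Delta_i$. So $\ell_i\le\log(\Delta_i/\Delta_{i-1})$. These terms telescope to at most $2mr$ on each of the at most $r$ runs of constant rank. The total is at most $r+2mr^2$. ∎

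For an event $B$, let $S_B=\{s:\pi(s)\in B\}$. For $z\in B$, define

$$\tau_B(z)=\mathbb E\big[2^m\operatorname{lev}(s,S_B)\mid\pi(s)=z\big].$$

Here $s$ is uniform, and we fix one regular conditional distribution of $(\pi,s)$ given $\pi(s)$. Set

$$A_0=A,\qquad A_{j+1}=\{z\in A_j:\tau_{A_j}(z)\le\theta\},\qquad A'=\bigcap_jA_j .$$

Since $\pi(s)$ has law $\mu$,

$$\theta\,\mu(A_j\setminus A_{j+1})\le\int_{A_j\setminus A_{j+1}}\tau_{A_j}\,d\mu=\mathbb E_\pi\sum_{s\in S_{A_j}\setminus S_{A_{j+1}}}\operatorname{lev}(s,S_{A_j}).$$

Sum over $j$ and apply Lemma 16 to each realization of $\pi$. This gives

$$\theta\,\mu(A\setminus A')\le12m^{2t+1}\le12k^{21t},$$

and so $\mu(A\setminus A')\le12\alpha/k\le\alpha/4$.

For each $\pi$, the finite sets $S_{A_j}$ equal $S_{A'}$ for all large $j$. By bounded convergence, $\tau_{A'}\le\theta$ on $A'$.

Finally, $q\circ\pi$ has degree at most $t$, because $\pi$ is linear. Whenever $\pi(s)=z\in A'$, the definition of leverage gives

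$$\frac{q(z)^2}{2^m\operatorname{lev}(s,S_{A'})}\le\mathbb E_{s'}\big[(\mathbf 1_{A'}q^2)(\pi(s'))\big].$$

Take expectations given $\pi(s)=z$. The right side becomes $\mathsf T(\mathbf 1_{A'}q^2)(z)$. By Jensen's inequality, the left side is at least $q(z)^2/\tau_{A'}(z)\ge q(z)^2/\theta$. ∎

### A.4 Proof of Lemma 13

Let $\alpha'=\mu(A')$, and write $\mathbb E'$ for expectation given $z\in A'$. Since $\alpha'\ge\frac34e^{-k}$ and $k\ge100$, we have $(\alpha')^{-1/k}\le3$. For a polynomial $h$ of degree at most $j$, Hölder's inequality and Lemma 17 give

$$\mathbb E'h^2\le(\alpha')^{-1/k}\big(\mathbb Eh^{2k}\big)^{1/k}\le3(2k)^j\,\mathbb Eh^2. \tag{4}$$

If $f$ is supported on $A'$, then $\|f^{=j}\|^2=\langle f,\mathbf 1_{A'}f^{=j}\rangle$. Cauchy–Schwarz and (4) now yield

$$\|f^{=j}\|^2\le3\alpha(2k)^j\|f\|^2 .$$

For $|\rho|\le\frac1{2k^2}$, it follows that

$$\sum_j\rho^j\|f^{=j}\|^2\le\|f^{\le J}\|^2+\frac{3\alpha k^{-J}}{k-1}\|f\|^2 .$$

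For any other $\rho$, the sum is at most $\|f\|^2$. By Hoeffding's inequality and $m=k^7$, this case has probability at most $2e^{-k^3/8}$. Hence, by (3),

$$\theta\langle f,\mathsf Tf\rangle\le\theta\|f^{\le J}\|^2+\Big(\frac3{k-1}+2\theta e^{-k^3/8}\Big)\|f\|^2 .$$

Since $\theta\le k^{22k}e^k$ and $k\ge100$, the factor in parentheses is below $1/2$. ∎

### A.5 Proof of Theorem 11

Take $A'$ from Lemma 12. Let $q(z)=v\cdot P(z)$, where $v$ is a vector of indeterminates, and put

$$f=\mathbf 1_{A'}q^2,\qquad g=f^{\le J}/\alpha' .$$

Then $g$ is a polynomial in $z$ of degree at most $J$ whose coefficients are quadratic forms in $v$. Define four polynomials in $v$:

$$V=\mathbb E'q^2,\qquad F=\mathbb E'q^4,\qquad W=\mathbb Eg^2=\mathbb E'[q^2g],\qquad U=\mathbb E'[q^2g^2].$$

Their degrees are $2$, $4$, $4$ and $6$. We prove three sum-of-squares inequalities between them. We use the fact that sums of squares of bounded degree form a closed convex cone, which is therefore closed under integration.

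*First inequality.* By Lemma 12, for almost every $z\in A'$, the expression $\theta\,\mathsf Tf(z)-q(z)^2$ is a nonnegative quadratic form in $v$. It is therefore a sum of squares. Multiplying by $q(z)^2$ and integrating over $A'$ gives

$$\|f\|^2\preceq\theta\langle f,\mathsf Tf\rangle .$$

The difference between the two sides of Lemma 13 is a nonnegative quadratic form in $f$. Our $f$ is linear in the monomials $v_av_b$, so that difference is also a sum of squares in $v$. Combining the two gives $\|f\|^2\preceq2\theta\|f^{\le J}\|^2$. Since $\|f\|^2=\alpha'F$ and $\|f^{\le J}\|^2=(\alpha')^2W$, we get

$$F\preceq2k^{22t}\,W. \tag{5}$$

*Second inequality.* With $j=2J$, the difference between the two ends of (4) is a nonnegative quadratic form in the coefficients of $h$. Substitute $h=g^2$ and apply Lemma 18. This gives

$$\mathbb E'g^4\preceq3(2k)^{2J}\,\mathbb Eg^4\preceq\kappa W^2,\qquad\text{where }\kappa=3(6k)^{44t}. \tag{6}$$

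*Third inequality.* Let $z$ and $z'$ be independent and conditioned on $A'$. Then

$$VU-W^2=\tfrac12\,\mathbb E'\Big[\big(q(z)q(z')(g(z)-g(z'))\big)^2\Big]\succeq0. \tag{7}$$

Now let $\Sigma=\mathbb E'PP^\top$, so that $V=v^\top\Sigma v$, and let $\tilde{\mathbb E}$ be $\Sigma$-bounded. The polynomial $U$ is a sum of squares of cubics, so $\tilde{\mathbb E}[VU]\le\tilde{\mathbb E}U$. The bilinear form $(a,b)\mapsto\tilde{\mathbb E}\,\mathbb E'[ab]$ is positive semidefinite on polynomials of degree at most $4$ in $v$, so it obeys Cauchy–Schwarz. Using (7) and then (6),

$$\tilde{\mathbb E}W^2\le\tilde{\mathbb E}U\le\big(\tilde{\mathbb E}F\cdot\tilde{\mathbb E}\,\mathbb E'g^4\big)^{1/2}\le\big(\kappa\,\tilde{\mathbb E}F\cdot\tilde{\mathbb E}W^2\big)^{1/2}.$$

Thus $\tilde{\mathbb E}W^2\le\kappa\,\tilde{\mathbb E}F$. By (5),

$$(\tilde{\mathbb E}F)^2\le4k^{44t}(\tilde{\mathbb E}W)^2\le4k^{44t}\,\tilde{\mathbb E}W^2\le4k^{44t}\kappa\,\tilde{\mathbb E}F .$$

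We conclude that $\tilde{\mathbb E}F\le12\cdot6^{44t}k^{88t}\le k^{110t}$. ∎

### A.6 Proof of Lemma 14

Restrict to the range of the second moment matrix and choose coordinates so that $\mathbb Exx^\top=I$. Call $x$ *long* if $\|x\|^2>100\Lambda d$. Let $\bar x=0$ if $x$ is long and $\bar x=x$ otherwise. A draw is long with probability at most $\frac1{100\Lambda}$. By Cauchy–Schwarz and the fourth moment bound, $\mathbb E\bar x\bar x^\top\succeq0.9I$.

Let $H=\mathbb E(\bar x\otimes\bar x)(\bar x\otimes\bar x)^\top$. Call an $\ell$-tuple *good* if:

- **(a)** at most $\ell/20$ of its points are long;
- **(b)** $\frac1\ell\sum_i\bar x_i\bar x_i^\top\succeq I/2$;
- **(c)** $\frac1\ell\sum_i(\bar x_i\otimes\bar x_i)(\bar x_i\otimes\bar x_i)^\top\preceq2(H+I)$.

By Markov's inequality, (a) fails with probability at most $1/5$. For (b), apply Lemma 19 with $B=100\Lambda d$. For (c), multiply the summands on both sides by $(H+I)^{-1/2}$ and apply Lemma 19 with $B=10^4\Lambda^2d^2$. Each of (b) and (c) fails with probability at most $1/10$. So the sample is good with probability at least $1/2$.

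By Lemma 20, with probability $1-\delta'$ the sample differs from some good tuple $(x_i')$ in at most $\ell/(128\Lambda)$ positions. For every $I$-bounded pseudo-expectation, (c) gives

$$\frac1\ell\sum_i\tilde{\mathbb E}(v\cdot\bar x_i')^4\le2\big(\Lambda+\tilde{\mathbb E}\|v\|^4\big)\le4\Lambda. \tag{8}$$

Given $Z$, let $G$ consist of the indices $i\notin Z$ for which $x_i=x_i'$ and $x_i'$ is not long. Apart from long points, this omits at most $\ell/(64\Lambda)$ points of the good tuple. Hence $|G|\ge0.9\ell$.

By (8) and Cauchy–Schwarz, the omitted points contribute at most $\sqrt{4\Lambda/(64\Lambda)}=1/4$ to (b) in any unit direction. So $\Sigma_G\succeq I/4$. For any $\Sigma_G$-bounded pseudo-expectation we may therefore apply (8) to $v/2$, which gives

$$\mathbb E_G\,\tilde{\mathbb E}(v\cdot x_i)^4\le\frac{16\cdot4\Lambda}{0.9}\le72\Lambda .$$

∎

### A.7 Proof of Lemma 15

*A fixed region.* Let $R\subseteq\mathbb{R}^d$ have $D(R)\ge\epsilon/10$. Let $\psi\le1$ be the density of $\sigma D$ with respect to the law of $P(z)$. Add a Gaussian coordinate $z_0$ to the latent vector, let $\Phi$ be its distribution function, and put

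$$A=\{(z,z_0):P(z)\in R,\ \Phi(z_0)\le\psi(P(z))\}.$$

The map $P$ sends the latent measure restricted to $A$ to $\sigma D$ restricted to $R$. In particular, $A$ has probability at least $\sigma\epsilon/10\ge e^{-k}$. Theorem 11 now gives a measure $\nu_R\le D$, supported on $R$ and of mass at least $\frac34D(R)$, whose normalization is $\Lambda$-certified.

For the analysis, *mark* each clean instance $x$ independently with probability $\frac{d\nu_R}{dD}(x)$. Except with probability $e^{-\Omega(\epsilon n)}$, the number $\ell$ of marks is at least $nD(R)/2\ge\epsilon n/20$. Given the marked positions, the marked instances are independent draws from the normalization of $\nu_R$. So Lemma 14 applies to them.

*All regions.* Let $\mathcal N$ be the net of Lemma 21, with $\zeta$ as in Appendix C. Since $\log\frac1\zeta\le\Lambda$, we have $\log|\mathcal N|=O(d\Lambda)$. By the choice of $n$ and a union bound, the following hold with probability $1-\delta/2$:

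- The inequalities (9) hold on the clean sample.
- For each member of $\mathcal N$ whose error region $R$ has mass at least $\epsilon/10$, the bound on $\ell$ and the conclusion of Lemma 14 hold.

Fix $w$. If $|M(w)|\le\epsilon n/4$, then (9) bounds its error by $2(\epsilon/4+\eta_0+\zeta)\le\epsilon$. This proves the first part.

Otherwise, choose $w'\in\mathcal N$ whose disagreement with $w$ has mass at most $\zeta$, and let $R$ be the error region of $w'$. Let $Z$ contain the corrupted indices and the indices at which $w$ and $w'$ disagree on the clean instance. By (9),

$$|Z|\le(\eta_0+3\zeta)n\le4\zeta n .$$

An index $i\notin Z$ belongs to $M(w)$ exactly when $x_i\in R$. Hence $|M(w)|\le n(2D(R)+5\zeta)$. Since $5\zeta n\le|M(w)|/5$, we obtain

$$D(R)\ge0.4|M(w)|/n\ge\epsilon/10 .$$

So $R$ has $\ell\ge0.2|M(w)|\ge\epsilon n/20$ marked instances, and $|Z|\le\ell/(128\Lambda)$ by the choice of $\zeta$. Lemma 14 gives a $72\Lambda$-certified set $G$ of marked indices outside $Z$. These indices are uncorrupted and lie in $M(w)$, and $|G|\ge0.18|M(w)|$. ∎

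### A.8 Proof of Theorem 5

We have $\omega_j\in[0,1]$ and $\phi_{j-1}(c)=\frac14\phi_j(c)+\frac34\phi_j(c+1)$. For a clean sample, this implies

$$\phi_j(c_j)-\phi_{j-1}(c_{j-1})=\omega_j\cdot\big(\mathbf 1\{h_j(x)\ne y\}-\tfrac14\big).$$

Also, $\phi_0(0)\le e^{-L/8}\le\epsilon/2$, and $\mathbb E\phi_L(c_L)$ is the error of the majority vote. It suffices to show that each round increases $\mathbb E\phi_j(c_j)$ by at most $\frac\epsilon{2L}$.

Condition on the previous rounds, and let $\bar\omega=\mathbb E\omega_j$ on clean samples. The accepted clean instances are independent draws from $D_j=\omega_jD/\bar\omega$, which is a $(t,\sigma\bar\omega)$-source when $\bar\omega>0$. By Chernoff bounds and the parameters in Appendix C, the following hold except with probability $\frac\delta{2L}$:

- At most $\eta_1n_0$ of the $n_1$ requests are corrupted.
- If $\bar\omega\ge\frac\epsilon{2L}$, at least $n_0$ clean samples are accepted.
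- If $\bar\omega<\frac\epsilon{64L}$, fewer than $n_0/2$ clean samples are accepted.

By the first and third statements, Algorithm 1 is called only if $\bar\omega\ge\frac\epsilon{64L}$. Extend the accepted clean samples by further independent draws if necessary. The input to Algorithm 1 is then obtained from $n_0$ independent clean samples of $D_j$ by replacing at most $\eta_1n_0$ of them. Except with a further probability $\frac\delta{2L}$, Theorem 4 shows that the call ends within its time bound and that $h_j$ has error at most $1/4$ under $D_j$. In that case the round does not increase $\mathbb E\phi_j(c_j)$.

If Algorithm 1 is not called, then $\bar\omega<\frac\epsilon{2L}$ by the second statement, and the increase is at most $\bar\omega$.

There are $n=Ln_1$ requests, and computing each acceptance probability takes $O(dL)$ operations. The rest of the time is spent in at most $L$ calls to Algorithm 1, each on $n_0$ samples. ∎

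## B USEFUL LEMMAS

**Lemma 17** (Hypercontractivity; O'Donnell, 2014, Chapters 9 and 11). *Under a latent distribution, every polynomial $h$ of degree at most $j$ satisfies $(\mathbb E|h|^p)^{1/p}\le(p-1)^{j/2}\|h\|$ for all $p\ge2$.*

**Lemma 18** (Barak et al., 2012). *Under a latent distribution, for polynomials $g$ of degree at most $j$, the expression $9^j(\mathbb Eg^2)^2-\mathbb Eg^4$ is a sum of squares of quadratic forms in the coefficients of $g$.*

Both statements are usually given for bits. To include Gaussian coordinates, replace each by a normalized sum of bits and let the number of bits grow. Degrees do not increase, moments converge, and the cone of sums of squares is closed.

**Lemma 19** (Matrix Bernstein inequality; Tropp, 2012). *Let $Y_1,\dots,Y_\ell$ be i.i.d. $r\times r$ matrices with $0\preceq Y_i\preceq BI$ and $\mathbb EY_i\preceq I$, where $B\ge1$. Then $\frac1\ell\sum_iY_i-\mathbb EY_1$ has spectral norm at most $1/4$, except with probability $2re^{-\ell/(35B)}$.*

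**Lemma 20** (McDiarmid, 1998). *Let $X$ be an $\ell$-tuple of independent random variables, and let $\mathcal G$ be a set with $\Pr[X\in\mathcal G]\ge1/2$. The Hamming distance from $X$ to $\mathcal G$ exceeds $a$ with probability at most $2e^{-a^2/(2\ell)}$.*

**Lemma 21** (Haussler, 1995; Li et al., 2001). *Let $D$ be a distribution on $\mathbb{R}^d$ and let $\zeta\in(0,1/2)$. There is a set $\mathcal N$ of $(1/\zeta)^{O(d)}$ halfspaces such that every halfspace disagrees with some member of $\mathcal N$ on mass at most $\zeta$.*

*Moreover, let $\hat D$ be the empirical distribution of $n\ge\frac C\zeta(d\log\frac1\zeta+\log\frac1{\delta'})$ draws. With probability $1-\delta'$, every disagreement region $R$ of two halfspaces satisfies*

$$D(R)/2-\zeta\le\hat D(R)\le2D(R)+\zeta. \tag{9}$$

## C HYPER-PARAMETER SETTING

For Algorithm 1, take $k$ as in Section 1.2 and set

$$\Lambda=k^{110t},\qquad\lambda=2^{26}\Lambda^2,\qquad\eta_0=\frac\epsilon{64\lambda},\qquad\zeta=\frac\epsilon{2^{14}\Lambda},$$

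$$n=\Big\lceil\frac{C\Lambda^3}\epsilon\Big(d^2\log(2d)+\log\frac1\delta\Big)\Big\rceil .$$

Then $\lambda\ge2^{13}(72\Lambda)^2$ and $\eta_0\le\zeta$. Theorem 4 holds for $\eta\le\eta_0/2$.

For Algorithm 3, let $n_0$ and $\eta_1$ be the values of $n$ and $\eta_0/2$ above when $(\sigma,\epsilon,\delta)$ is replaced by $\big(\frac{\sigma\epsilon}{64L},\frac14,\frac\delta{2L}\big)$. This replacement changes $k$ by at most a constant factor, and Algorithm 1 is called with the corresponding $\lambda$. Set $n_1=\lceil8Ln_0/\epsilon\rceil$. Theorem 5 holds for $\eta\le\eta_1\epsilon/(18L)$.
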